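# Oracle efficiency for heterogeneous treatment effects when treatment and dropout share a cause

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatment effects are estimated from observational data with missing outcomes, the analysis must adjust for both confounding and dropout. We ask whether oracle efficiency is attainable under both mechanisms whenever it is attainable under each alone. We consider subgroup effects when treatment and dropout depend $\alpha$-smoothly on two different sets of $d$ covariates, and the outcome depends $\beta$-smoothly on both sets. With either mechanism alone, or with two mechanisms that have separate causes, the threshold for oracle efficiency is $\alpha+\beta=d/2$. We show that a common cause of treatment and dropout changes this threshold, even if it is recorded and has no effect on the outcome. Apart from boundary cases, one then also needs $\alpha>d/4$ or $\alpha+\beta>3d/4$. We construct weights that make the mDR-learner oracle efficient throughout this region, and prove that no estimator is root-$n$ consistent outside its closure. In the gap between the two thresholds, we identify the minimax exponent whenever $\alpha\ge d/6$.

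## 1 Introduction

When an intervention is evaluated with incomplete follow-up, a potential outcome is seen only if the individual receives the corresponding treatment and then remains in the study. Pryce, Diaz-Ordaz, Keogh and Vansteelandt (2024) proposed the mDR-learner for estimating the conditional average treatment effect (CATE), $\theta(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$, in this setting. They give two conditions for its oracle efficiency. One pairs the outcome regression with the propensity score, and the other pairs it with the missingness model. This suggests a question. *If oracle efficiency is attainable under confounding alone, and under dropout alone, is it attainable under both?*

If the two mechanisms depend smoothly on the same covariates, their product is just another smooth selection probability, and nothing new occurs. They need not depend on the same covariates, however. In the simulations of Pryce et al., treatment depends on $(Z_1,Z_2,Z_3)$, dropout on $(Z_4,Z_5)$, and the outcome on $(Z_3,Z_4)$. Suppose that $Z_1$ also affected dropout, as distance from a clinic might. Such a variable is not needed for identification, and it is harmless under either mechanism alone.

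In this paper, we show that it can nevertheless make root-$n$ estimation impossible. With $\alpha$, $\beta$ and $d$ as in the abstract, this happens in the region

$$\alpha<d/4,\qquad d/2<\alpha+\beta<3d/4, \tag{1}$$

which we call the *gap*. There, each mechanism alone permits oracle efficiency. Together they force an error of order at least $n^{-\gamma}$, up to logarithms, where

$$\gamma=\frac{2\alpha+\beta}{2\beta+d}\ \ \text{if }\beta\le2\alpha,\qquad \gamma=\frac{4(\alpha+\beta)}{4(\alpha+\beta)+3d}\ \ \text{if }\beta>2\alpha. \tag{2}$$

In both cases $\gamma<1/2$. We describe the model and earlier work (Section 2), construct new weights for the mDR-learner (Section 3), state the upper and lower bounds (Section 4), and discuss what remains open (Section 5). Proofs are in the appendices.

## 2 Background

### 2.1 Setting

We observe $n$ i.i.d. copies of $(Z,A,C,CY)$. Here $A$ is a binary treatment, $Y\in[0,1]$, and $C=1$ when $Y$ is recorded. We assume consistency, $Y(a)\perp A\mid Z$ and $Y\perp C\mid A,Z$. Write

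$$\pi(Z)=P(A=1\mid Z),\quad G(A,Z)=P(C=1\mid A,Z),\quad \mu^a(Z)=\mathbb E[Y\mid A=a,C=1,Z].$$

Let $Z=(X,U,V,W)$, with $U,V\in[0,1]^d$ and $W\in[0,1]^{d_W}$, $d_W\ge1$. The variable $X$ labels finitely many subgroups of fixed positive probability, so the oracle rate is root-$n$. A function is *$s$-smooth* if its Hölder norm of order $s$ is at most a fixed $L\ge1$. Fix $\alpha,\beta>0$ and $c_0\in(0,1/4]$. The model $\mathcal M$ is defined by three conditions.

- **(B1)** Given $X$, the variable $W$ is independent of $(U,V)$ and has an arbitrary law. The pair $(U,V)$ has an unknown conditional density $f\ge c_0$, whose derivatives of each order $j\ge0$ are bounded by a fixed $L_j\ge1$.
- **(B2)** $\pi=\pi(X,U,W)\in[c_0,1-c_0]$ and $G=G(A,X,V,W)\in[c_0,1]$. With their other arguments fixed, they are $\alpha$-smooth in $u$ and in $v$ respectively.
- **(B3)** $\mu^a=\mu^a(X,U,V)$ is $\beta$-smooth in $(u,v)$.

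Let $R^a=\mathbb 1\{A=a\}C$ and $p^a=P(R^a=1\mid X,U,V)$. By (B3), $W$ can be dropped from the adjustment set. The mDR-learner is then the subgroup average of the cross-fitted pseudo-outcomes

$$Y_{mDR}=R^1\Gamma^1(Y-\hat\mu^1)-R^0\Gamma^0(Y-\hat\mu^0)+\hat\mu^1-\hat\mu^0, \tag{3}$$

where the weight $\Gamma^a$ estimates $1/p^a$. The oracle $\tilde\theta(x)$ uses the true $1/p^a$ and $\mu^a$. We call $\hat\theta$ *oracle efficient* over a model if $\hat\theta(x)-\tilde\theta(x)=o_P(n^{-1/2})$ for each $x$, uniformly over that model.

### 2.2 Oracle efficiency – One mechanism

For a single selection mechanism with $D$ covariates, Robins et al. (2009) showed that root-$n$ estimation of a mean requires $\alpha+\beta\ge D/2$. Higher order influence functions give efficient estimators when the inequality is strict (Robins et al., 2008, 2017), and Liu et al. (2017) removed the need for a smooth covariate density. For effects conditional on continuous covariates, see Kennedy (2023), Kennedy et al. (2024), Hou and Li (2026), and Liu and Neykov (2026).

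This work treats selection as one mechanism. Applied to $R^a$ and the $2d$ covariates $(U,V)$, it gives efficiency over $\mathcal M$ when $\alpha+\beta>d$. Our sufficient conditions are strictly weaker.

### 2.3 Oracle efficiency – Two mechanisms

Under (B1) and (B2),

$$p^1(x,u,v)=\mathbb E\left[\pi(x,u,W)\,G(1,x,v,W)\mid X=x\right], \tag{4}$$

and similarly for $p^0$. Let $\mathcal M_0\subset\mathcal M$ be the submodel in which each $p^a$ is a function of $(x,u)$ times a function of $(x,v)$. It contains the case of no dropout ($G\equiv1$) and the randomized trial ($\pi\equiv1/2$). It also contains the case where $\pi$ and $G$ depend on independent components of $W$, which is the dependence pattern simulated by Pryce et al.

With a shared cause, (4) is a mixture of products. Viewed as a matrix in $(u,v)$, it can have arbitrary rank, but it has bounded max-norm in the sense of Srebro and Shraibman (2005). Propensity matrices of low rank or nuclear norm appear in Ma and Chen (2019) and Abadie et al. (2024). Those papers concern panel data, and the latter bounds the bias by a product of matrix completion errors. Covariates that predict only selection are also known to affect asymptotic variances (Rotnitzky and Smucler, 2020). We are not aware of earlier work showing that a shared cause of treatment and dropout changes the attainable rate.

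## 3 mDR-learner extensions

We keep the pseudo-outcome (3) and change its weights. As in the balancing literature (Zubizarreta, 2015; Hirshberg and Wager, 2021), the weights target the bias directly.

We first consider a *local problem*, to which Section 3.3 reduces the general case. We observe $n$ i.i.d. copies of $(U,V,R,RY^*)$, where $(U,V)$ is uniform on $[0,1]^{2d}$ and $Y^*$ is bounded. Write $p=P(R=1\mid U,V)$ and $g=\mathbb E[Y^*\mid R=1,U,V]$. A constant $p_0$ close to $p$ is known. We seek a weight $\Gamma$ for which $\langle p\Gamma-1,g\rangle$ is small, where $\langle\cdot,\cdot\rangle$ is the Lebesgue inner product.

**Notation.** Put $\bar\alpha=\alpha/d$ and $\bar\beta=\beta/d$. Fix $\nu\in(0,\bar\alpha)$ close to $\bar\alpha$, a small $\eta>0$, and an integer $m_0>\max(\alpha,\beta)$. Let $P_i$ be the orthogonal projection in $L_2[0,1]^d$ onto piecewise polynomials of degree less than $m_0$ on dyadic cubes of side $2^{-i}$. Set $\Delta_0=P_0$ and $\Delta_i=P_i-P_{i-1}$. For $\lambda=(i,j)$, define

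$$\Delta_\lambda=\Delta_i\otimes\Delta_j,\qquad K_\lambda=2^{d(i+j)},\qquad k_\lambda=2^{d\max(i,j)}.$$

In orthonormal bases, the *block* $\Delta_\lambda\phi$ is a matrix. Its size is of order $K_\lambda$ and its longer side is of order $k_\lambda$. Its Frobenius norm is its $L_2$ norm. We write $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for its operator and nuclear norms, and also use

$$\|\Delta_\lambda\phi\|_\otimes=\inf\Big\{\sum_l\|\varphi_l\|_\infty\|\chi_l\|_\infty:\ \Delta_\lambda\phi=\sum_l\varphi_l\otimes\chi_l,\ \varphi_l\in\operatorname{ran}\Delta_i,\ \chi_l\in\operatorname{ran}\Delta_j\Big\}.$$

This norm dominates both $\|\cdot\|_*$ and $\|\cdot\|_\infty$. With $N=n^{1-\eta}$, let

$$\mathcal H=\{\lambda:K_\lambda\le N\},\qquad \mathcal F=\{\lambda:k_\lambda\le N<K_\lambda\}.$$

Each set has $O(\log^2n)$ elements. We write $P_{\mathcal H}=\sum_{\lambda\in\mathcal H}\Delta_\lambda$, and likewise for other sets of blocks. Finally, for a variable $M$ and a fold of the data, $\mathbb S[M]$ is the signed measure for which $\langle\mathbb S[M],\phi\rangle$ is the fold average of $M\phi(U,V)$.

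### 3.1 Balancing weights

**Algorithm 1.** The inputs are $\rho>0$ and $\mathcal F'\in\{\emptyset,\mathcal F\}$.

1. Split the data into $m=\lceil1/\rho\rceil$ equal folds, and set $t_0=1$.
2. For $\ell=1,\dots,m$, compute $S_\ell=\mathbb S[(1-R/p_0)t_{\ell-1}]$ on fold $\ell$, and define $t_\ell$ by its blocks:
   - for $\lambda\in\mathcal H$, take $\Delta_\lambda t_\ell=\Delta_\lambda S_\ell$;
   - for $\lambda\in\mathcal F'$, take a closest matrix to $\Delta_\lambda S_\ell$ in operator norm, subject to $\|\Delta_\lambda t_\ell\|_\otimes\le n^{-\ell\rho}K_\lambda^{-\nu}$;
   - set all other blocks to zero.
3. Return $\Gamma=(t_0+\dots+t_m)/p_0$.

With $\mathcal F'=\emptyset$, this is a sample-split Neumann series of the kind underlying higher order influence functions, run on a hyperbolic cross (Dũng et al., 2018). The blocks in $\mathcal F$ are too large to estimate entry by entry. For these, the algorithm uses a standard matrix denoising principle (see Koltchinskii et al., 2011).

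### 3.2 Corrected weights

When the remaining imbalance is too weak to denoise, it can still be removed along the few directions in which the outcome regression is large. Option (a) below does this. It estimates those directions only on the shorter side of each block, where they are easier to recover (Cai and Zhang, 2018).

**Algorithm 2.**

1. Split the data into seven equal parts. On four of them, run Algorithm 1 with $\mathcal F'=\emptyset$ and common tuning, obtaining $\Gamma_1,\dots,\Gamma_4$. On the other three, compute $E=\mathbb S[R\Gamma_1-1]$, $D_3=\mathbb S[RY^*\Gamma_3]$ and $D_4=\mathbb S[RY^*\Gamma_4]$.
2. Define $\hat e$, with blocks only in $\mathcal F$, in one of two ways.
   - **(a) Projection, with input $\tau$.** Orient each block so that its columns index the shorter side. Put $s_\lambda=\max\{K_\lambda^\nu n^{-\tau},K_\lambda^{1/4}n^{\eta-1/2}\}$. Let $Q_\lambda$ project onto the eigenvectors of the symmetric part of $(\Delta_\lambda D_3)^\top\Delta_\lambda D_4$ with eigenvalues above $2s_\lambda^2$. Set $\Delta_\lambda\hat e=(\Delta_\lambda E)Q_\lambda$.
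   - **(b) Shrinkage, with input $N_*$.** If $K_\lambda\le N_*$, set $\Delta_\lambda\hat e=\Delta_\lambda E$. Otherwise take a closest matrix to $\Delta_\lambda E$ in operator norm, subject to $\|\Delta_\lambda\hat e\|_*\le K_\lambda^{-\nu}$.
3. Return $\Gamma=\Gamma_1-\Gamma_2\hat e$.

### 3.3 Implementation

The choice of local weights depends on the setting.

| Case | Setting | Weights |
|---|---|---|
| I | $\mathcal M_0$, $\alpha+\beta>d/2$ | $\hat p\,\Gamma_U\Gamma_V$ |
| II | $\alpha\le d/4$, $\alpha+\beta>3d/4$ | Algorithm 1, $\mathcal F'=\mathcal F$ |
| III | $\alpha>d/4$, $\alpha+\beta>d/2$ | Algorithm 2(a), $\tau$ just above $1/2$ |
| IV | Gap, $\beta\le2\alpha$ | Algorithm 2(a), $\tau=\gamma$ |
| V | Gap, $\beta>2\alpha$, $\alpha\ge d/6$ | Algorithm 2(b), $N_*=n^{2-2\gamma}$ |

In Case I, the three factors use separate thirds of the data, and $\hat p$ is the mean of $R$. The weight $\Gamma_U$ comes from Algorithm 1 with $\mathcal F'=\emptyset$ and $V$ deleted, so that its blocks are the $\Delta_i$ with $2^{di}\le N$. We define $\Gamma_V$ symmetrically.

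To obtain the weights in (3), we cross-fit with a fixed number of folds and fix a small $\epsilon>0$. For each training sample, subgroup and arm, we proceed as follows.

1. On half of the data, fit sup-norm rate-optimal pilots $\hat\mu$ and $\hat f\ge c_0$, both with bounded Hölder norm of order $\beta$. Put $R=R^a$ and $Y^*=\hat f\,(Y-\hat\mu)$.
2. Retain each remaining record with probability $c_0/\hat f(U,V)$, and keep the first $\lfloor n^{1-\epsilon}\rfloor$ retained records.
3. Divide $[0,1]^{2d}$ into cubes of side $1/\lceil n^\epsilon\rceil$, and rescale each to the unit cube. Put $n_0=\lfloor n^{1-(2d+2)\epsilon}\rfloor$.
4. In each cube, let $p_0$ be the mean of $R$ over $n_0$ records. Compute the local weights from $n_0$ further records, with $n_0$ in place of $n$ and $\rho=\epsilon\min(\alpha,1)/3$.

If there are too few records, or if $p_0=0$, we set $\Gamma=1$. The procedure never uses $W$.

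## 4 Minimax analysis

### 4.1 Findings

We first show that two mechanisms with separate causes have the same threshold as one.

**Theorem 1** (Separate causes). *If $\alpha+\beta>d/2$, the tuning constants can be chosen so that the mDR-learner of Section 3 is oracle efficient over $\mathcal M_0$. If $\alpha+\beta<d/2$, no estimator is uniformly root-$n$ consistent, even when $G\equiv1$, and even when $\pi\equiv1/2$.*

With a shared cause, one further condition appears.

**Theorem 2** (Shared cause). *Suppose that $\alpha+\beta>d/2$, and that $\alpha>d/4$ or $\alpha+\beta>3d/4$. Then the tuning constants can be chosen so that the mDR-learner of Section 3 is oracle efficient over $\mathcal M$.*

No other estimator can dispense with this condition.

**Theorem 3** (The gap). *Suppose that (1) holds, and define $\gamma$ by (2).*

*(a) There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal M}P\left(|\hat\theta(x)-\theta(x)|\ge\frac{c\,n^{-\gamma}}{(\log n)^4}\right)\ge\frac12.$$

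*This holds with $W$ observed, with $(U,V,W)$ known to be uniform, and with $G$ not depending on $A$. If $d_W\ge4d$, it also holds when $\pi$ and $G$ are jointly $\alpha$-smooth in their continuous arguments.*

*(b) If also $\alpha\ge d/6$, then for every $\iota>0$ the tuning constants can be chosen so that the mDR-learner of Section 3 has error $O_P(n^{-\gamma+\iota})$, uniformly over $\mathcal M$. Hence $\gamma$ is the minimax exponent.*

### 4.2 Illustration

For $d=6$, the theorems give the following rates, the slower one up to a factor $n^{o(1)}$. The condition $\alpha+\beta>d$ from Section 2.2 covers none of these settings.

| $(\alpha,\beta)$ | Confounding only | Dropout only | Both, separate causes | Both, shared cause |
|---|---|---|---|---|
| $(2,2)$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $(1,3)$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-8/17}$ |
| $(1,4)$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

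The first two rows have the same total smoothness. With a shared cause, smoothness of the outcome regression therefore no longer substitutes one for one for smoothness of the selection probabilities.

Informally, both new thresholds come from a block of size $\sqrt n\times\sqrt n$. There $p$ has nuclear norm $n^{-\bar\alpha}$, the outcome regression has Frobenius norm $n^{-\bar\beta/2}$, and sampling noise has operator norm $n^{-1/4}$. Balancing the detectable directions of the outcome regression leaves a bias of $n^{-\bar\alpha-1/4}$. Denoising $p$ leaves a bias of $n^{-(\bar\alpha+\bar\beta)/2-1/8}$. These equal $n^{-1/2}$ at $\alpha=d/4$ and at $\alpha+\beta=3d/4$ respectively.

## 5 Discussion

We have shown that confounding and dropout can together be polynomially harder than either alone. This does not contradict the product-rate conditions of Pryce et al., which concern the errors of fitted nuisance functions and are sufficient rather than necessary. It shows that the weakest smoothness conditions do not split into one condition per mechanism.

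Several questions remain open. We have not settled the boundary cases, and the lower bound in the gap is not matched when $\alpha<d/6$. We have taken $X$ to be discrete, the covariate density to be smooth, and the two mechanisms to have equal dimension and smoothness. Smooth dependence on a low-dimensional $W$ may give intermediate thresholds. Finally, our weights require knowledge of $\alpha$ and $\beta$ and use many sample splits. They establish what is attainable, and we have not studied their finite-sample performance.

## Appendix A. Upper bounds – Overview

**Notation.** All bounds are uniform over the model and hold for large $n$. An event has *overwhelming probability* if its complement has probability $O(n^{-D})$ for every $D$. We write $T\prec T'$ if, for each $\delta>0$, $T\le n^\delta T'$ with overwhelming probability. This absorbs logarithmic factors, including sums over $\mathcal H$ and $\mathcal F$.

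We use three elementary properties of piecewise polynomials. The $P_i$ are uniformly bounded on $L_\infty$. The kernel of $\Delta_i$ is $O(2^{di})$. For $s<m_0$, $\|\Delta_i\varphi\|_\infty\lesssim2^{-is}\|\varphi\|_{C^s}$. Applying the last bound in the variable with the finer level gives

$$\|\Delta_\lambda g\|_2\lesssim k_\lambda^{-\bar\beta}\|g\|_{C^\beta}. \tag{5}$$

**Definition 1** (Norms). For functions $\varphi(u)$ and $\phi(u,v)$, let

$$|\varphi|_\nu=\sum_i2^{d\nu i}\|\Delta_i\varphi\|_\infty,\qquad \|\phi\|_{\mathcal A}=\sum_\lambda K_\lambda^\nu\|\Delta_\lambda\phi\|_\otimes.$$

Then $\|\phi\|_\infty\le\|\phi\|_{\mathcal A}$ and $\|\varphi\otimes\chi\|_{\mathcal A}\le|\varphi|_\nu|\chi|_\nu$. Since $\nu<\bar\alpha$, we also have $|\varphi|_\nu\lesssim\|\varphi\|_{C^\alpha}$.

**Definition 2** (Diffuse noise). A random function $\xi$ is *diffuse* if

$$\|(P_{\mathcal E}\otimes P_{\mathcal E'})T\xi\|_{op}\prec(k/n)^{1/2}.$$

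This must hold, with uniform probability bounds, for each $1\le k\le n$, each fixed operator $T$ on $L_2[0,1]^{2d}$ of norm $O(1)$, and each fixed pair of subspaces $\mathcal E,\mathcal E'\subset L_2[0,1]^d$ of dimension $O(k)$. Here $P_{\mathcal E}$ denotes orthogonal projection.

Diffuseness is preserved by fixed bounded operators and by sums of $O(\log^2n)$ terms. Taking $k=1$ with $T$ of rank one, or $k=k_\lambda\le n$ with $T=I$, gives

$$|\langle\xi,\phi\rangle|\prec n^{-1/2}\|\phi\|_2,\qquad\|\Delta_\lambda\xi\|_{op}\prec(k_\lambda/n)^{1/2}. \tag{6}$$

By conditioning, $\phi$ and the subspaces may be random if they are independent of $\xi$.

**Assumption L** (Local problem). We have $p_0\gtrsim1$, and $q=1-p/p_0$ satisfies $\|q\|_{\mathcal A}\le n^{-2\rho}$. Also $\|g\|_{C^\beta}\lesssim1$ and $\|g\|_\infty\le n^{-\bar\beta/(2\bar\beta+2)}$. In Case I, $p$ is a function of $u$ times a function of $v$.

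**Lemma 1.** $\|\phi\phi'\|_{\mathcal A}\lesssim\|\phi\|_{\mathcal A}\|\phi'\|_{\mathcal A}$.

**Lemma 2.** *Let $|M|\lesssim1$, and let $\zeta=\mathbb S[M]-\mathbb E\,\mathbb S[M]$ on a fold of size of order $n$.*

*(a) For fixed $\phi$, $|\langle\zeta,\phi\rangle|\prec n^{-1/2}\|\phi\|_2+n^{-1}\|\phi\|_\infty$.*

*(b) If $K_\lambda\le n$, then $\|\Delta_\lambda\zeta\|_\infty\prec(K_\lambda/n)^{1/2}$.*

*(c) In the notation of Definition 2, $\|(P_{\mathcal E}\otimes P_{\mathcal E'})T\Delta_\lambda\zeta\|_{op}\prec(k/n)^{1/2}+K_\lambda^{1/2}/n$.*

*In particular, $P_{\mathcal H}\zeta$ is diffuse, and $\|\Delta_\lambda\zeta\|_{op}\prec(k_\lambda/n)^{1/2}$ for $\lambda\in\mathcal F$.*

**Lemma 3.** *Under Assumption L, the output of Algorithm 1 satisfies*

$$\|p_0\Gamma-1\|_\infty\prec n^{-\rho}+n^{-\eta/2},\qquad p\Gamma-1=e+\xi,$$

*where $\xi$ is diffuse, $\|e\|_{\mathcal A}\le1$ and $P_{\mathcal H}e=0$. If $\mathcal F'=\emptyset$, then $e$ is non-random. If $\mathcal F'=\mathcal F$, then $\|\Delta_\lambda e\|_{op}\prec(k_\lambda/n)^{1/2}$ for $\lambda\in\mathcal F$.*

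**Proposition 1.** *One can choose $\nu$, $\eta$ and $\tau$, independently of $\rho$, so that the following hold under Assumption L.*

*(a) In Cases I–III, there is $\kappa>0$, not depending on $\rho$, such that $|\langle p\Gamma-1,g\rangle|\prec n^{-1/2-\kappa}$ and $\|p_0\Gamma-1\|_2\prec n^{-\min(\kappa,\rho)}$.*

*(b) In Cases IV and V, for any prescribed $\iota>0$, $|\langle p\Gamma-1,g\rangle|+n^{-1/2}\|\Gamma\|_2\prec n^{-\gamma+\iota}$.*

## Appendix B. Upper bounds – Proofs

**Lemma 1 proof.** Take $\varphi\in\operatorname{ran}\Delta_i$ and $\varphi'\in\operatorname{ran}\Delta_{i'}$ with $i'\le i$. Their product is a polynomial of degree less than $2m_0$ on each cube of level $i$. Markov's inequality for polynomials and Taylor's theorem give

$$\|\Delta_l(\varphi\varphi')\|_\infty\lesssim\min\{1,2^{-(l-i)m_0}\}\|\varphi\|_\infty\|\varphi'\|_\infty.$$

Since $0<d\nu<m_0$, summing over $l$ gives $|\varphi\varphi'|_\nu\lesssim|\varphi|_\nu|\varphi'|_\nu$.

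Now expand every block of $\phi$ into products $\varphi\otimes\chi$, with $\sum|\varphi|_\nu|\chi|_\nu\le2\|\phi\|_{\mathcal A}$ over all blocks, and do the same for $\phi'$. Multiply the two uniformly convergent expansions, and apply the preceding bound in each variable. ∎

**Lemma 2 proof.** Part (a) is Bernstein's inequality.

For (b), the value of $\Delta_\lambda\zeta$ at a point is $\langle\zeta,\phi\rangle$, with $\|\phi\|_2^2\lesssim K_\lambda$ and $\|\phi\|_\infty\lesssim K_\lambda$. The sup norm of this piecewise polynomial is bounded by a constant times its maximum over $O(K_\lambda)$ fixed points. Apply (a) and a union bound.

For (c), we use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $\Xi_i$ be independent centred matrices of dimension $O(n)$ and operator norm at most $b$. If $\sum\mathbb E\,\Xi_i\Xi_i^\top$ and $\sum\mathbb E\,\Xi_i^\top\Xi_i$ have operator norm at most $v$, then $\|\sum\Xi_i\|_{op}\prec\sqrt v+b$.

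Before centring, one observation contributes a matrix $\Xi$ with

$$\langle\Xi,\varphi\otimes\chi\rangle=M\,\{\Delta_\lambda T^*(\varphi\otimes\chi)\}(U,V),\qquad\varphi\in\mathcal E,\ \chi\in\mathcal E'.$$

For unit vectors $\varphi$ and $\chi$, this has second moment $O(1)$. Summing over an orthonormal basis on either side gives $v\lesssim nk$. The kernel bound gives $\|\Xi\|_2\lesssim K_\lambda^{1/2}$, so $b\lesssim K_\lambda^{1/2}$. Dividing by the fold size proves (c). The final assertions use $K_\lambda\le n$ on $\mathcal H$ and $K_\lambda\le k_\lambda n$ on $\mathcal F$. ∎

**Lemma 3 proof.** Given the earlier folds, $S_\ell$ has mean $qt_{\ell-1}$. Put $\zeta_\ell=S_\ell-qt_{\ell-1}$. Starting from $\sigma_0=1$ and $\xi_0=0$, define

$$\sigma_\ell=P_{\mathcal H}(q\sigma_{\ell-1})+P_{\mathcal F'}t_\ell,\qquad\xi_\ell=P_{\mathcal H}(q\xi_{\ell-1}+\zeta_\ell).$$

Then $t_\ell=\sigma_\ell+\xi_\ell$. Induction using Lemma 1 and the constraint in Algorithm 1 gives, deterministically,

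$$\|\sigma_\ell\|_{\mathcal A}\le(1+|\mathcal F|)n^{-\ell\rho},\qquad\|q\sigma_\ell\|_{\mathcal A}\le n^{-(\ell+1)\rho}. \tag{7}$$

A second induction shows that $\xi_\ell$ is diffuse and that $\|\xi_\ell\|_\infty\prec n^{-\eta/2}$. Indeed, these statements for $\ell-1$ imply $\|t_{\ell-1}\|_\infty\le2$ with overwhelming probability, so Lemma 2 applies conditionally to $\zeta_\ell$. The fixed operator $\phi\mapsto P_{\mathcal H}(q\phi)$ has norm at most one on $L_2$ and $O(\log^2n)$ on $L_\infty$, which completes the step. Together with (7), this proves the bound on $\|p_0\Gamma-1\|_\infty$.

Since $p\Gamma=(1-q)\sum_{\ell=0}^mt_\ell$, we have $p\Gamma-1=e+\xi$, where

$$e=\sum_{\ell=1}^m(\sigma_\ell-q\sigma_{\ell-1}),\qquad\xi=(1-q)\sum_{\ell=1}^m\xi_\ell-q\sigma_m.$$

By (7), $\|e\|_{\mathcal A}\le1$ and $\|q\sigma_m\|_\infty\le1/n$, so $\xi$ is diffuse. By construction $P_{\mathcal H}e=0$. If $\mathcal F'=\emptyset$, all the $\sigma_\ell$ are non-random.

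Finally, let $\lambda\in\mathcal F'$. Then $\Delta_\lambda\sigma_\ell=\Delta_\lambda t_\ell$, and by (7) the matrix $\Delta_\lambda(q\sigma_{\ell-1})$ satisfies the constraint in Algorithm 1. Hence

$$\|\Delta_\lambda(\sigma_\ell-q\sigma_{\ell-1})\|_{op}\le2\|\Delta_\lambda(q\xi_{\ell-1}+\zeta_\ell)\|_{op}\prec(k_\lambda/n)^{1/2}.\qquad∎$$

**Proposition 1 proof.** Take $\nu$ close enough to $\bar\alpha$ that the strict inequalities defining the case remain true with $\nu$ in place of $\bar\alpha$.

*Case I.* Write $p=p_Up_V/\bar p$, where $p_U=\int p\,dv$, $p_V=\int p\,du$ and $\bar p=\iint p$. Integrating the blocks of $q$ over $v$ shows that $|1-p_U/p_0|_\nu\le\|q\|_{\mathcal A}$, and similarly for $p_V$. Lemmas 1–3 and their proofs apply with one variable deleted.

Put $\varphi=p_U\Gamma_U$ and $\chi=p_V\Gamma_V$. These are independent, and bounded with overwhelming probability. We have

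$$\langle\varphi\otimes\chi-1,g\rangle=\Big\langle\varphi-1,\int g(\cdot,v)\chi(v)\,dv\Big\rangle+\Big\langle\chi-1,\int g(u,\cdot)\,du\Big\rangle.$$

Both test functions have bounded $C^\beta$ norm and sup norm $O(\|g\|_\infty)$. In one variable, the function $e$ of Lemma 3 has blocks only where $2^{di}>N$. Each term is therefore $\prec N^{-\nu-\bar\beta}+n^{-1/2}\|g\|_\infty$.

Also $p\Gamma=(\hat p/\bar p)\,\varphi\otimes\chi$ and $|\hat p/\bar p-1|\prec n^{-1/2}$, which contributes a further $n^{-1/2}\|g\|_\infty$. Since $\nu+\bar\beta>1/2$, the bias bound follows for small $\eta$. The norm bound follows from $p_0\Gamma=(\hat p/p_0)(p_0\Gamma_U)(p_0\Gamma_V)$.

*Case II.* Here $\bar\beta>1/2$. For $\lambda\in\mathcal F$, combine Lemma 3 and (5) with the inequality $\|\cdot\|_2^2\le\|\cdot\|_*\|\cdot\|_{op}$:

$$|\langle\Delta_\lambda e,g\rangle|\prec K_\lambda^{-\nu/2}(k_\lambda/n)^{1/4}k_\lambda^{-\bar\beta}\le n^{-1/4}K_\lambda^{1/8-(\nu+\bar\beta)/2}. \tag{8}$$

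The last step uses only $k_\lambda\ge K_\lambda^{1/2}$ and $\bar\beta\ge1/4$. Blocks outside $\mathcal H\cup\mathcal F$ have $k_\lambda>N$, and contribute $O(N^{-\nu-\bar\beta})$ in total. Thus

$$|\langle p\Gamma-1,g\rangle|\prec n^{-1/4}N^{1/8-(\nu+\bar\beta)/2}+N^{-\nu-\bar\beta}+n^{-1/2}\|g\|_\infty.$$

Since $\nu+\bar\beta>3/4$, the claim follows for small $\eta$.

*Cases III–V: a common bound.* By Lemma 3, $p\Gamma_c=1+e+\xi^{(c)}$ for $c=1,\dots,4$. The function $e$ is non-random and common to the four runs, and the $\xi^{(c)}$ are independent and diffuse. Moreover, $\|e\|_\infty\le\sum_\lambda\|\Delta_\lambda e\|_\otimes\le N^{-\nu}$. Define

$$\tilde g=(1+e)g,\qquad B_\lambda=\Delta_\lambda\tilde g,\qquad\Lambda=N^{-\nu-\min(\bar\beta,1/2)}+N^{-2\nu}\|g\|_\infty.$$

By (5),

$$\|B_\lambda\|_2\lesssim k_\lambda^{-\bar\beta}+N^{-\nu}\|g\|_\infty. \tag{9}$$

Expanding $\Gamma=\Gamma_1-\Gamma_2\hat e$ gives

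$$\langle p\Gamma-1,g\rangle=\langle e-\hat e,\tilde g\rangle-\langle e^2,g\rangle+\langle\xi^{(1)},g\rangle-\langle\xi^{(2)},\hat eg\rangle.$$

The second term is $O(\Lambda)$. By (9), so is the contribution to the first term from blocks outside $\mathcal F$. Since $\hat e$ is independent of $\xi^{(2)}$, (6) yields

$$|\langle p\Gamma-1,g\rangle|\prec\sum_{\lambda\in\mathcal F}|\langle\Delta_\lambda(e-\hat e),B_\lambda\rangle|+\Lambda+n^{-1/2}\|g\|_\infty(1+\|\hat e\|_2). \tag{10}$$

Write $E=e+\upsilon$. Then $\upsilon$ is $\xi^{(1)}$ plus a centred empirical measure, to which Lemma 2 applies given $\Gamma_1$. So $\upsilon$ satisfies the bound of Lemma 2(a), and $\|\Delta_\lambda\upsilon\|_{op}\prec(k_\lambda/n)^{1/2}$ on $\mathcal F$.

In Cases IV and V we have $\bar\alpha\ge1/6$; in Case IV this follows from $3\bar\alpha\ge\bar\alpha+\bar\beta>1/2$. We claim that then

$$\gamma<2\bar\alpha+\frac{\bar\beta}{2\bar\beta+2}. \tag{11}$$

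There are three possibilities.

- If $\bar\beta\ge1/2$, the right side is at least $1/2$.
- If $\bar\beta\le2\bar\alpha$, then $\gamma-2\bar\alpha=\bar\beta(1-4\bar\alpha)/(1+2\bar\beta)\le\bar\beta/(3+6\bar\beta)$.
- If $2\bar\alpha<\bar\beta<1/2$, put $S=\bar\alpha+\bar\beta<3/4$. Then $\gamma=\frac12-\frac{3-4S}{2(3+4S)}\le\frac14+\frac S3<2\bar\alpha+\frac{\bar\beta}3$, and $\bar\beta/3\le\bar\beta/(2\bar\beta+2)$.

This proves (11). Consequently, in Cases IV and V, $\Lambda\lesssim n^{-\gamma}$ when $\nu$ is close to $\bar\alpha$ and $\eta$ is small.

*Cases III and IV.* Fix $\lambda\in\mathcal F$, drop it from the subscripts of $B,Q,K,k,s$, and put $k'=K/k$. For $c=3,4$ we have

$$\Delta_\lambda D_c=B+\Xi_c,\qquad\Xi_c=\Delta_\lambda(g\xi^{(c)}+\zeta^{(c)}),$$

where $\zeta^{(c)}$ is a centred empirical measure given $\Gamma_c$. The matrices $\Xi_3$ and $\Xi_4$ are independent.

By diffuseness and Lemma 2(c), $\|\Xi_c\|_{op}\prec(k/n)^{1/2}$. Likewise, $\|P_{\mathcal E}\Xi_c\|_{op}\prec(k'/n)^{1/2}$ for any subspace $\mathcal E$ of dimension $O(k')$ that is independent of $\Xi_c$. Here we used $K^{1/2}/n\le(k'/n)^{1/2}$. Apply this with $\mathcal E$ the column space of $B$ and, for $c=4$, also with the column space of $\Xi_3$. Simultaneously for all unit vectors $y$,

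$$\big|\langle(B+\Xi_3)y,(B+\Xi_4)y\rangle-|By|^2\big|\prec|By|(k'/n)^{1/2}+K^{1/2}/n.$$

We have $k'/n\le K^{1/2}/n\le n^{-2\eta}s^2$. With overwhelming probability, the left side is therefore at most $|By|^2/2+s^2$. By the definition of $Q$, unit vectors in its kernel then satisfy $|By|^2\le6s^2$, and unit vectors in its range satisfy $|By|^2\ge2s^2/3$. Hence

$$\|B(I-Q)\|_{op}\le\min\{\sqrt6\,s,\|B\|_2\},\qquad\operatorname{rank}Q\le\frac{3\|B\|_2^2}{2s^2}. \tag{12}$$

Now

$$\langle\Delta_\lambda(e-\hat e),B\rangle=\langle\Delta_\lambda e,B(I-Q)\rangle-\langle\upsilon,BQ\rangle.$$

For the second term, $Q$ is independent of $\upsilon$, and $\|B\|_\infty\lesssim\|g\|_\infty$. The projection $Q$ acts in one variable with the other held fixed. Thus $\|BQ\|_2\lesssim\|g\|_\infty$ and $\|BQ\|_\infty\lesssim\sqrt{k'}\|g\|_\infty$, and the second term is $\prec n^{-1/2}\|g\|_\infty$.

For the first term, use $\|\Delta_\lambda e\|_*\le K^{-\nu}$, (9), (12) and the definition of $s$:

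$$|\langle\Delta_\lambda e,B(I-Q)\rangle|\lesssim n^{-\tau}+n^\eta K^{-\nu}\min\{K^{1/4}n^{-1/2},K^{-\bar\beta/2}\}+\Lambda. \tag{13}$$

The rank bound also controls $\hat e$. Since $k\le N<K$,

$$\|(\Delta_\lambda\upsilon)Q\|_2\le(\operatorname{rank}Q)^{1/2}\|\Delta_\lambda\upsilon\|_{op}\prec n^\tau K^{-\nu}\|B\|_2(k/n)^{1/2}\lesssim n^\tau\Lambda.$$

Therefore

$$\|\hat e\|_2\prec N^{-\nu}+n^\tau\Lambda. \tag{14}$$

In Case III, $\nu>1/4$ and $\nu+\min(\bar\beta,1/2)>1/2$. Choose $\eta$ so that $n^\eta N^{1/4-\nu}$ and $n^{1/2}\Lambda$ are both $O(n^{-2\kappa'})$ for some $\kappa'>0$, and take $\tau=1/2+\kappa'$. Then (10), (13), (14) and Lemma 3 give part (a).

In Case IV, $\nu<1/4$. The middle term of (13) is largest at $K=n^{2/(1+2\bar\beta)}$, where it equals $n^{\eta-(2\nu+\bar\beta)/(1+2\bar\beta)}$. With $\tau=\gamma$, (14) gives $\|\hat e\|_2\prec1$. Taking $\nu$ close to $\bar\alpha$ and $\eta$ small gives part (b).

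*Case V.* If $K_\lambda\le N_*$, then $\Delta_\lambda(\hat e-e)=\Delta_\lambda\upsilon$. Its inner product with $B_\lambda$ is $\prec n^{-1/2}$. Its rank is $O(K_\lambda/k_\lambda)$, so its $L_2$ norm is $\prec(N_*/n)^{1/2}$.

If $K_\lambda>N_*$, then $\Delta_\lambda e$ satisfies the constraint in Algorithm 2(b). Hence

$$\|\Delta_\lambda(\hat e-e)\|_*\le2K_\lambda^{-\nu},\qquad\|\Delta_\lambda(\hat e-e)\|_{op}\prec(k_\lambda/n)^{1/2}.$$

Since $\bar\beta>1/3$, the argument for (8), combined with (9), bounds the inner product with $B_\lambda$ by

$$n^{-1/4}N_*^{1/8-(\nu+\bar\beta)/2}+\Lambda$$

in the sense of $\prec$. For $N_*=n^{2-2\gamma}$, the exponent of $n$ in the first term tends to $-\gamma$ as $\nu\uparrow\bar\alpha$. Also $\|\hat e\|_2\prec(N_*/n)^{1/2}=n^{1/2-\gamma}$. Part (b) now follows from (10). ∎

**Proof of the upper bounds in Theorems 1–3.** Fix a training sample, subgroup and arm, and suppress them in the notation.

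*Pilots.* An $s$-smooth density on $[0,1]^{2d}$ can be estimated in sup norm at rate $(\log n/n)^{s/(2s+2d)}$. The same holds for an $s$-smooth regression function with bounded outcomes and a design density bounded above and below (Stone, 1982; Giné and Nickl, 2016). Passing to a nearly closest member of a class containing the truth preserves these rates. Using a large $s$ for $f$, we obtain the required pilots with

$$\|\hat\mu-\mu\|_\infty=O_P\{(\log n/n)^{\bar\beta/(2\bar\beta+2)}\},\qquad\|\hat f-f\|_\infty=O_P(n^{-1/2+\epsilon/4}).$$

We condition on the pilots from now on.

*Thinning.* Retained records have covariate density proportional to $f/\hat f$, and an unchanged conditional law of $(R,RY^*)$. Their $\chi^2$ divergence from the corresponding law with uniform covariates is $O(\|\hat f-f\|_\infty^2)$. Since $n^{1-\epsilon}\|\hat f-f\|_\infty^2=o_P(1)$, the retained sample is within total variation $o_P(1)$ of a sample with uniform covariates. We may therefore analyze the latter. With probability tending to one, every cube contains at least $2n_0$ records.

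*Localization.* On a rescaled cube, each factor in (4) equals a constant depending on $W$, plus a function of $C^\alpha$ norm $O(n^{-\epsilon\min(\alpha,1)})$. Definition 1 and convexity of the norm give $\|p-p_*\|_{\mathcal A}\lesssim n^{-\epsilon\min(\alpha,1)}$ for a constant $p_*\ge c_0^2$. Hoeffding's inequality gives $|p_0-\iint p|\prec n_0^{-1/2}$.

The function $g=\hat f(\mu-\hat\mu)$ has bounded $C^\beta$ norm, and rescaling does not increase it. Since $n_0$ is polynomially smaller than $n$, it also satisfies $\|g\|_\infty\le n_0^{-\bar\beta/(2\bar\beta+2)}$ with probability tending to one. For small $\epsilon$, Assumption L thus holds in every cube, with sample size $n_0$, with probability tending to one.

Apply Proposition 1 and a union bound, and average over the cubes. In Cases I–III, $\kappa$ does not depend on $\rho$, so we can choose $\epsilon$ small enough that

$$\langle p\Gamma-1,\hat f(\mu-\hat\mu)\rangle=o_P(n^{-1/2}),\qquad\|\Gamma-1/p\|_2=o_P(1).$$

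In Cases IV and V, apply Proposition 1(b) with $\iota/2$ and take $\epsilon$ small. The two quantities are then $O_P(n^{-\gamma+\iota})$ and $O_P(n^{1/2-\gamma+\iota})$. In all cases, replacing $\hat f$ by $f$ changes the inner product by $o_P(n^{-1/2})\|\Gamma-1/p\|_2$.

*Cross-fitting.* On the held-out fold, one arm's contribution to (3) differs from the oracle's by

$$R\Gamma(Y-\hat\mu)+\hat\mu-R(Y-\mu)/p-\mu.$$

Given the training data and $X=x$, this has mean $\langle p\Gamma-1,f(\mu-\hat\mu)\rangle$ and variance $O(\|\Gamma-1/p\|_2^2+\|\hat\mu-\mu\|_\infty^2)$. Apply Chebyshev's inequality and sum over arms and folds. This gives $\hat\theta(x)-\tilde\theta(x)=o_P(n^{-1/2})$ in Cases I–III, and $O_P(n^{-\gamma+\iota})$ in Cases IV and V. Finally, $\tilde\theta(x)$ is an average of bounded variables with mean $\theta(x)$, so its error is $O_P(n^{-1/2})$. ∎

## Appendix C. Lower bounds – Overview

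We compare two mixtures of laws, as in Robins et al. (2009). The perturbation is a sum of $r$ rank-one terms, and the mixtures differ in the sign with which it enters the outcome regression. We reverse this sign one term at a time. Each step is then a rank-one second moment calculation, of the kind used for spiked matrices (Perry et al., 2018; see Du et al., 2026, for two correlated rank-one spikes).

Divide $[0,1]^d$ into $k$ equal cubes. Fix a nonzero $C^\infty$ function $\omega$ supported in $(0,1)^d$, with $|\omega|\le1$ and $\int\omega=0$. For $l=1,\dots,r$, construct $\varphi_l(u)$ and $\chi_l(v)$ by placing a rescaled copy of $\omega$ on each cube and multiplying it by an independent random sign. Put

$$M(u,v)=r^{-1/2}\sum_{l=1}^r\varphi_l(u)\chi_l(v),\qquad D=k.$$

In the *one-variable version*, each $\chi_l$ is instead a single random sign, and $D=\sqrt k$.

**Lemma 4.** *Let $Z$ have a fixed law under which $(U,V)$ is uniform. Given $Z$, let a response $o$ in a fixed finite set have probabilities*

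$$q_0(o)+sM(U,V)\,q_1(o)\pm tM(U,V)\,q_2(o). \tag{15}$$

*Here $s,t>0$, $q_0$ is a fixed positive probability vector, and $q_1,q_2$ are fixed vectors summing to zero. For sign configurations that make (15) invalid, use $q_0$ instead. Suppose that $k,r\le n^2$ and*

$$(s+t)\log n\to0,\qquad\frac{n(s+t)^2}{rD}\to0,\qquad\frac{nst}D\to0.$$

*Then the two laws of $n$ observations, averaged over the random signs, have total variation distance tending to zero.*

## Appendix D. Lower bounds – Proofs

**Lemma 4 proof.** In the last term of (15), reverse the $r$ summands of $M$ one at a time. Consider step $l$, and condition on the signs in all other summands.

By Hoeffding's inequality, the two normalized sums over the other summands are bounded by $\log n$ everywhere, except on an event of probability at most $4k^2e^{-(\log n)^2/2}$. Outside this event, both laws being compared are valid for all signs in summand $l$. Deleting summand $l$ from both terms gives a background law whose response probabilities are at least $q_0/2$.

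Relative to this background, observation $i$ has likelihood ratio $1+\varsigma_i(F_i\pm F_i')$. Here $\varsigma_i$ is the product of the two signs of summand $l$ at $U_i$ and $V_i$. The variables $F_i$ and $F_i'$ do not depend on those signs and have mean zero given $Z_i$. They satisfy $|F_i|\le c_1\asymp s/\sqrt r$ and $|F_i'|\le c_2\asymp t/\sqrt r$.

Call $S\subset\{1,\dots,n\}$ *even* if each sign is used an even number of times by the observations in $S$. Averaging over the signs of summand $l$ gives the likelihood ratios

$$L_\pm=\sum_S\mathbb 1\{S\text{ even}\}\prod_{i\in S}(F_i\pm F_i').$$

Conditionally on the covariates, terms with different $S$ are orthogonal.

An even set has even size $j$. Its $U$ values can be paired within cubes, and so can its $V$ values. A union bound over pairings gives, in both versions,

$$P(S\text{ even})\le\{(j-1)!!\}^2D^{-j}\le j!\,D^{-j}.$$

For even $j\ge2$, expanding the products gives

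$$\Big|\prod_{i\in S}(F_i+F_i')-\prod_{i\in S}(F_i-F_i')\Big|\le(c_1+c_2)^j-(c_1-c_2)^j\le2jc_1c_2(c_1+c_2)^{j-2}.$$

Since $\binom njj!\le n^j$, we obtain

$$\mathbb E(L_+-L_-)^2\le4\Big(\frac{nc_1c_2}D\Big)^2\sum_{j\ge2}j^2\Big\{\frac{n(c_1+c_2)^2}D\Big\}^{j-2}\lesssim\Big(\frac{nst}{rD}\Big)^2.$$

Apart from the exceptional event, step $l$ therefore costs $O(nst/(rD))$ in total variation. Summing over the $r$ steps gives $O(nst/D)+4rk^2e^{-(\log n)^2/2}=o(1)$. ∎

**Separation of the two mixtures.** In each construction below, $(U,V,W)$ is uniform and independent of $X$, and no function depends on $X$. Given $Z$, the potential outcomes are Bernoulli and independent of $(A,C)$, with means

$$\mu^0=\frac12,\qquad\mu^1_\pm=\frac12\pm\frac{tM}{p_*+sM},\qquad t=\frac{k^{-\bar\beta}}{(\log n)^2}, \tag{16}$$

where $p_*\in\{1/4,1/2\}$ and $s\log n\to0$.

Let $m_{ij}$ be the coefficient of the bump in $M$ on the $(i,j)$th pair of cubes; in the one-variable version there is a single $j$. The average of the $m_{ij}^2$ has mean one. Expanding in orthogonal products of signs shows that its variance is at most $2/D^2$. With probability tending to one, this average is therefore at least $1/2$, and by Hoeffding's inequality $\max|m_{ij}|\le\log n$. Conditioning on this event changes each mixture by $o(1)$ in total variation.

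On this event, $\mu^1_\pm-1/2$ is a sum of smooth bumps with disjoint supports. Its derivatives of order $j$ are $O(tk^{j/d}\log n)$. Its $C^\beta$ norm is thus $O(1/\log n)$, and (B3) holds. Since $\iint M=0$ and $\iint M^2\gtrsim1$,

$$\theta_\pm(x)=\pm t\iint\frac M{p_*+sM}=\mp\frac{st}{p_*}\iint\frac{M^2}{p_*+sM}.$$

The CATE thus has opposite signs under the two mixtures, and magnitude at least $c\,st$ for some $c>0$. If the mixtures have total variation distance $o(1)$, the sign of any estimator is wrong with probability at least $1/2-o(1)$ under one of them. Its error is then at least $c\,st$.

**Proof of the lower bound in Theorem 1.** Use the one-variable version, with

$$k\asymp n^{2/(1+2\bar\alpha+2\bar\beta)},\qquad r=n,\qquad s=k^{-\bar\alpha}/(\log n)^2.$$

For confounding alone, take $G\equiv1$, $\pi=1/2+sM$ and $p_*=1/2$. For dropout alone, exchange the roles of $U$ and $V$, and take $\pi\equiv1/2$, $G=1/2+2sM$ and $p_*=1/4$. On the event above, $\|sM\|_{C^\alpha}=O(1/\log n)$, so (B2) holds. In both constructions,

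$$P(A=1,C=1,Y=y\mid Z)=\tfrac12(p_*+sM)\pm(2y-1)tM. \tag{17}$$

The probabilities of the other possible values of $(A,C,CY)$ are affine in $sM$, so (15) holds.

We have $n(s+t)^2/(rD)=(s+t)^2/\sqrt k\to0$ and $nst/D\asymp(\log n)^{-4}$. Lemma 4 therefore applies. The separation is

$$st\asymp n^{-2(\bar\alpha+\bar\beta)/(1+2\bar\alpha+2\bar\beta)}(\log n)^{-4},$$

which is of larger order than $n^{-1/2}$ when $\bar\alpha+\bar\beta<1/2$. ∎

**Theorem 3(a) proof.** Use the two-variable version, with $p_*=1/4$, $\delta=k^{-\bar\alpha}/\log n$ and $s=\delta^2/\sqrt r$.

*Choice of $k$ and $r$.* If $\beta\le2\alpha$, take $k\asymp n^{1/(1+2\bar\beta)}$ and $r=1$. Then $s\le t$ and $nt^2/k\asymp(\log n)^{-4}$.

If $\beta>2\alpha$, take

$$k\asymp n^{3/(3+4\bar\alpha+4\bar\beta)},\qquad r=\lceil k^{2(\bar\beta-2\bar\alpha)/3}\rceil.$$

Then $s\asymp k^{-(4\bar\alpha+\bar\beta)/3}(\log n)^{-2}\gtrsim t$, and both $ns^2/(rk)$ and $nst/k$ are of order $(\log n)^{-4}$.

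In either case the conditions of Lemma 4 hold, and $st\asymp n^{-\gamma}(\log n)^{-4}$. By (1), we also have $k/\sqrt n\to\infty$. It remains to produce the law (15) from a shared cause.

*Construction of $\pi$ and $G$.* Choose a $C^\infty$ function $\vartheta$ supported in $(-1,1)^{d_W}$, with $\sum_{z\in\mathbb Z^{d_W}}\vartheta(w-z)^2=1$. Put $h=\min\{k^{-1/d},k^{-4/d_W}\}$ and $\vartheta_z(w)=\vartheta(w/h-z)$. Give each $z$ an independent uniform label $l_z\in\{1,\dots,r\}$ and an independent random sign $\varsigma_z$. Define

$$\pi(u,w)=\frac12+\delta\sum_z\varsigma_z\vartheta_z(w)\varphi_{l_z}(u),\qquad G(v,w)=\frac12+\delta\sum_z\varsigma_z\vartheta_z(w)\chi_{l_z}(v).$$

At most $2^{d_W}$ terms are nonzero at any $w$. The perturbations therefore have $C^\alpha$ norm $O(\delta k^{\bar\alpha})=o(1)$ in $u$ and in $v$, so (B2) holds. If $d_W\ge4d$, then $h=k^{-1/d}$, and the same bound holds jointly with $w$.

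*Averaging over the labels.* The probability that two of the $n$ values of $W$ lie in the support of a common $\vartheta_z$ is $O(n^2h^{d_W})=O(n^2/k^4)=o(1)$. Outside this event, different observations involve disjoint sets of pairs $(l_z,\varsigma_z)$. Given the covariates and the functions $\varphi_l,\chi_l$, we can then average over these pairs separately for each observation. This gives

$$\mathbb E\,\pi=\mathbb E\,G=\frac12,\qquad\mathbb E[\pi G]=\frac14+\frac{\delta^2}r\sum_{l=1}^r\varphi_l(u)\chi_l(v)=\frac14+sM.$$

Each value of $(A,C)$ thus has conditional probability $1/4+sM$ if $A=C$, and $1/4-sM$ otherwise. By (16), equation (17) holds again, and the averaged response probabilities have the form (15).

The two mixtures, with $W$ included in the data, are therefore within $o(1)$ in total variation of those in Lemma 4. The separation argument completes the proof. ∎
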